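# The Relaxed Selection Rule for Random Matrices. False Indices and Uniform Recovery.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed Weak Orthogonal Matching Pursuit (RWOMP, or StOMP with a constant threshold) selects every column of an $m\times N$ matrix whose correlation with the residual $r$ is at least $t\|r\|_2/\sqrt m$, and never discards one. We ask how many false indices it selects when a $k$-sparse signal is chosen after seeing the matrix. Let $t^2=2\beta\log N$. For Gaussian and Bernoulli matrices, $\beta>1$ and $m\ge C_\beta k\log N$, we show that there are at most $(1+o(1))k/(\beta-1)$ of them, and that all $k$-sparse signals are recovered exactly. For Gaussian matrices the constant $1/(\beta-1)$ is optimal, and uniform recovery with this many measurements fails when $\beta<1$. If $k=N^{1-o(1)}$, the number of Gaussian measurements needed with the best threshold is $(2+o(1))k\log N$.

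## 1. Introduction

In Compressed Sensing a vector $x\in\mathbb R^N$ with at most $k$ nonzero entries has to be found from $y=\Phi x$, where $\Phi\in\mathbb R^{m\times N}$ and $m\le N$. For random $\Phi$, a guarantee is called *uniform* if one draw of the matrix serves for all $k$-sparse vectors. Such guarantees are usually expressed through the following quantities.

**Definition 1.1.** Let $\lambda_K$ and $\Lambda_K$ be the best constants such that
$$\lambda_K\|z\|_2^2\le\|\Phi z\|_2^2\le\Lambda_K\|z\|_2^2$$
for all $K$-sparse $z$. The constant of the Restricted Isometry Property (RIP) is $\delta_K=\max\{1-\lambda_K,\Lambda_K-1\}$.

Gaussian and Bernoulli matrices have small $\delta_K$ when $m\ge CK\log(eN/K)$ [1]. This gives uniform recovery from $O(k\log(eN/k))$ measurements for Basis Pursuit [3], for CoSaMP [12], and for Orthogonal Matching Pursuit (OMP) with $O(k)$ iterations [15].

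Hernández and Vera [9] study the **relaxed** selection rule
$$\tilde{\mathcal I}_n=\{i:\ |\langle\phi_i,r^{n-1}\rangle|\ge\tilde\alpha\|r^{n-1}\|_2\},\tag{1.1}$$
where $\phi_i$ is the $i$-th column of $\Phi$ and $r^{n-1}$ is the current residual. Combined with orthogonal projection it gives their algorithm RWOMP. This is the StOMP algorithm of Donoho, Tsaig, Drori and Starck [7] with constant threshold $t=\tilde\alpha\sqrt m$, run until it stops. Call a selected index *false* if it lies outside $\Gamma^\sharp=\operatorname{supp}x$.

The exact recovery theorems that we know in the literature for this algorithm work by excluding false indices. For a fixed signal this can be done with $O(k\log N)$ random measurements [9, Corollary 5.4], by the method of Tropp and Gilbert [14]. For all signals it is done in [9, Section 3] when $\delta_{k+1}\lesssim k^{-1/2}$, and by Le and Novikov [10] when the coherence is $O(1/k)$. For Gaussian matrices both conditions force $m\gtrsim k^2$; see Rauhut [13] for the related obstruction for OMP. The analysis in [7] concerns random signals and a bounded number of stages. Cohen, Dahmen and DeVore [4] do allow false indices with rule (1.1), and control them by limiting the number of iterations or by discarding indices.

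We ask **how many false indices the worst signal produces in a complete run**. RIP bounds their number in one iteration by a small multiple of $k$. But a signal whose entries have very different sizes can take up to $k$ iterations, and the false indices accumulate.

Write $t^2=2\beta\log N$. A rough count suggests the answer. There are about $N^{k+f}$ ordered lists of $k$ true and $f$ false indices, and a false index passes the threshold with probability about $N^{-\beta}$. These balance at $f=k/(\beta-1)$. The count ignores the coefficients of $x$, which range over a continuum of scales, and it does not show that the bound is attained. We prove that it is nevertheless correct.

Section 2 describes the algorithm and proves an estimate valid for all possible sequences of selections (Lemma 2.3). It bounds a sum over the whole run, rather than each iteration separately.

In Section 3 we deduce uniform recovery from $O(k\log N)$ measurements, with at most $(1+o(1))k/(\beta-1)$ false indices and with stability under arbitrary noise (Theorem 3.1 and Corollary 3.2). For Gaussian matrices, $t^2=4\log N$ and $m\ge17k\log N$ suffice for large $N$.

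Section 4 contains the lower bounds. Theorem 4.2 shows that the number $k/(\beta-1)$ is asymptotically attained, Theorem 4.3 that $\beta<1$ fails, and Theorem 4.4 that thresholds above $(\Lambda_k/k)^{1/2}$ fail. For $k=N^{1-o(1)}$ the upper and lower bounds meet at $m=2k\log N$ (Corollary 4.5).

We write $\|\cdot\|$ for the Euclidean and operator norms, and logarithms are natural. The matrix $\Phi_\Gamma$ consists of the columns indexed by $\Gamma$, and $x_\Gamma$ is $x$ with the entries outside $\Gamma$ set to zero. The orthogonal projection onto a subspace $V$ is $P_V$, and $Q_\Gamma=I-P_{\operatorname{span}\Phi_\Gamma}$. Gaussian matrices have independent $N(0,1/m)$ entries, and Bernoulli matrices have independent symmetric entries $\pm1/\sqrt m$. "With high probability" means with probability tending to $1$ as $N\to\infty$, where $k,m,\tilde\alpha$ are deterministic functions of $N$.

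## 2. Sequences of Selections for Random Matrices

### 2.1. The RWOMP algorithm

Fix $\tilde\alpha>0$ and start with $\Gamma^0=\emptyset$, $x^0=0$, $r^0=y$. Iteration $n$ is the following.

- If $r^{n-1}=0$, or if the set $\tilde{\mathcal I}_n$ in (1.1) is empty, stop and return $x^{n-1}$.
- Put $\Gamma^n=\Gamma^{n-1}\cup\tilde{\mathcal I}_n$.
- Put $x^n=\Phi_{\Gamma^n}^\dagger y$, extended by zero, where $\dagger$ is the Moore–Penrose inverse.
- Put $r^n=y-\Phi x^n=Q_{\Gamma^n}y$.

The sets $\tilde{\mathcal I}_n$ are pairwise disjoint and $\|r^n\|$ is nonincreasing. For noisy data we also use RWOMP *with budget $K$*, which in addition stops and returns $x^{n-1}$ if $|\Gamma^{n-1}\cup\tilde{\mathcal I}_n|>K$.

### 2.2. Some known estimates

The next lemma is standard; compare [5] and [9, Lemma 2.2].

**Lemma 2.1.** *Let $\Gamma,T$ be disjoint with $|\Gamma\cup T|\le K$, and let $\lambda_K>0$. If $z$ is supported on $T$ and $v=Q_\Gamma\Phi z$, then*
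$$\lambda_K\|z\|^2\le\|v\|^2\le\Lambda_K\|z\|^2,\qquad\|\Phi_T^*v\|\ge\sqrt{\lambda_K}\,\|v\|.$$

**Proof.** We have $\|v\|\le\|\Phi z\|$, and $v=\Phi(z-z')$ with $z'$ supported on $\Gamma$. This gives the first two inequalities. The third follows from $\|v\|^2=\langle z,\Phi^*v\rangle\le\|z\|\,\|\Phi_T^*v\|$. $\blacksquare$

The singular values of an $m\times K$ matrix with independent standard normal entries lie within $\sqrt K+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$ [6]. By a union bound, for Gaussian $\Phi$, $K\le m$ and $w>0$, with probability at least $1-2e^{-w^2/2}$,
$$1-\Delta\le\sqrt{\lambda_K}\le\sqrt{\Lambda_K}\le1+\Delta,\qquad\Delta=\frac{\sqrt K+\sqrt{2K\log(eN/K)}+w}{\sqrt m}.\tag{2.1}$$

### 2.3. An estimate for all histories

We consider random matrices with two properties.

- **(S1)** The columns are independent.
- **(S2)** $\mathbb E\exp\langle\phi_j,v\rangle\le\exp(\|v\|^2/2m)$ for all $j$ and all $v\in\mathbb R^m$.

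They hold for Gaussian and Bernoulli matrices, and for independent columns uniform on the unit sphere.

**Lemma 2.2.** *For $0<s<1$ there is $C_s\ge1$ such that, under (S1) and (S2), every fixed index set $F$ and every fixed subspace $V\subset\mathbb R^m$ satisfy*
$$\mathbb E\exp\Big(\frac{sm}2\|\Phi_F^*P_V\|^2\Big)\le C_s^{|F|+\dim V}.$$

**Proof.** We may assume $F\neq\emptyset$ and $V\ne\{0\}$. Choose $0<\eta<1/2$ with $s'=s(1-2\eta)^{-2}<1$. Take $\eta$-nets of the unit spheres of $\mathbb R^F$ and $V$, with at most $(3/\eta)^{|F|}$ and $(3/\eta)^{\dim V}$ points. Then $\|\Phi_F^*P_V\|$ is at most $(1-2\eta)^{-1}$ times the maximum of $|\langle\Phi_Fw,v\rangle|$ over the two nets.

Each variable $Z=\sqrt m\langle\Phi_Fw,v\rangle$ satisfies $\mathbb Ee^{uZ}\le e^{u^2/2}$ for real $u$. If $g$ is an independent standard normal variable, then
$$\mathbb Ee^{s'Z^2/2}=\mathbb Ee^{\sqrt{s'}gZ}\le\mathbb Ee^{s'g^2/2}=(1-s')^{-1/2}.$$
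Summing over the nets proves the lemma. $\blacksquare$

A **history** is a sequence $(B_1,F_1,\dots,B_p,F_p)$ of pairwise disjoint subsets of $\{1,\dots,N\}$ with $B_n\cup F_n\ne\emptyset$ for each $n$. Its *size* is the total number of indices. Given an integer $D\ge1$, define for $1\le n\le p$ and integers $d\ge0$
$$\Gamma^{n-1}=\bigcup_{l<n}(B_l\cup F_l),\qquad W_{n,d}=\bigcup_{n+dD\le l<n+(d+1)D}B_l,\qquad V_{n,d}=Q_{\Gamma^{n-1}}\operatorname{span}\Phi_{W_{n,d}},$$
where $B_l=\emptyset$ for $l>p$. In the application, $B_n$ and $F_n$ are the true and false indices selected at iteration $n$.

**Lemma 2.3.** *Assume (S1) and (S2). Let $0<\varepsilon<1$, let $D,H$ be positive integers, and let $N\ge N_0(\varepsilon,D)$. With probability at least $1-N^{-\varepsilon H/10}$, all histories of size at most $H$ and all $d\ge0$ satisfy*
$$\sum_{n=1}^p\|\Phi_{F_n}^*P_{V_{n,d}}\|^2\le\Big(2+\frac\varepsilon2\Big)\frac{H\log N}m.\tag{2.2}$$

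**Proof.** Fix a history and $d$, and call the sum $S$. Reveal first all columns in $B_1\cup\dots\cup B_p$, then those in $F_1$, then those in $F_2$, and so on. The space $V_{n,d}$ is known before $F_n$ is revealed.

An index belongs to $W_{n,d}$ for at most $D$ values of $n$, so $\sum_n(|F_n|+|W_{n,d}|)\le DH$. Since $\dim V_{n,d}\le|W_{n,d}|$, applying Lemma 2.2 conditionally for $n=p,\dots,1$ gives
$$\mathbb Ee^{smS/2}\le C_s^{DH}.$$
Choose $s$ with $s(1+\varepsilon/4)=1+\varepsilon/5$. By Markov's inequality, (2.2) fails with probability at most $C_s^{DH}N^{-(1+\varepsilon/5)H}$.

A history is determined by a list of its indices and two bits per index. One bit says whether it belongs to a $B$ or an $F$, and the other whether it begins a new pair. Hence there are at most $\sum_{h=1}^H(4N)^h\le(8N)^H$ histories. Only the values $d<H$ give a nonzero sum, and $H\le2^H$. The total failure probability is therefore at most $(16C_s^DN^{-\varepsilon/5})^H$, which is at most $N^{-\varepsilon H/10}$ for large $N$. $\blacksquare$

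## 3. Uniform Recovery with the Relaxed Selection Rule

Lemma 2.3 does not involve the coefficients of the signal. To apply it, we show that the residual at iteration $n$ comes almost entirely from the true indices selected in the next $D$ iterations, so that it lies close to $V_{n,0}$.

**Theorem 3.1.** *For $0<\varepsilon<1$ there are $N_0$ and $C$, depending only on $\varepsilon$, with the following property. Let $\Phi$ satisfy (S1) and (S2), let $N\ge N_0$ and $k\ge1$, and suppose that*
$$\gamma:=\frac{(2+\varepsilon)\log N}{m\tilde\alpha^2}<1.$$
*Put $K=\lfloor k/(1-\gamma)\rfloor$. Outside an event of probability at most $N^{-\varepsilon k/10}$, the conditions*
$$k\tilde\alpha^2+\varepsilon\le\lambda_K,\qquad\Lambda_K\le1/\varepsilon\tag{3.1}$$
*imply the following for **all** $k$-sparse vectors $x$.*

*a) RWOMP applied to $y=\Phi x$ returns $x$ after at most $k$ iterations. It selects at most $\gamma k/(1-\gamma)$ false indices, and $\|r^n\|\le(1-\varepsilon^2/2)^{n/2}\|y\|$.*

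*b) For every $\xi\in\mathbb R^m$, RWOMP with budget $K$ applied to $y=\Phi x+\xi$ returns a vector $\hat x$ with*
$$\|x-\hat x\|\le C\sqrt{\frac m{k\log N}}\;\|\xi\|.$$

**Proof.** Put
$$\rho=(1-\varepsilon^2/2)^{1/2},\qquad\omega=\frac2\varepsilon\sum_{d\ge1}\rho^{dD},\qquad A=C_1\sqrt{\frac m{k\log N}}.$$
Choose $D$ and $C_1$, depending only on $\varepsilon$, so large that $C_1\sqrt{2\varepsilon}\ge8/\varepsilon^2$ and
$$\Big(1+2\omega+\frac1{C_1\sqrt{2\varepsilon}}\Big)\sqrt{2+\varepsilon/2}+\frac{\sqrt2}{C_1\varepsilon^{3/2}}\le\sqrt{2+\varepsilon}.\tag{3.2}$$
Assume (3.1) and the event of Lemma 2.3 with $H=K+1$. The rest of the proof is deterministic. Since $2k\log N/m\le k\tilde\alpha^2\le1/\varepsilon$, we have $A\ge C_1\sqrt{2\varepsilon}\ge8/\varepsilon^2$.

Run the algorithm without budget on $y=\Phi x+\xi$, and write
$$T_n=\Gamma^\sharp\setminus\Gamma^{n-1},\qquad v_n=Q_{\Gamma^{n-1}}\Phi x_{T_n},\qquad r^{n-1}=v_n+Q_{\Gamma^{n-1}}\xi.$$
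Call $n\ge1$ *regular* if $r^{n-1}$ is defined, $\|r^{n-1}\|>A\|\xi\|$, and $\Gamma^{n-1}$ contains at most $K-k$ false indices. The regular $n$ form an initial segment. For each of them $|\Gamma^{n-1}\cup T_n|\le K$, so Lemma 2.1 applies.

*Step 1. If $n$ is regular, then $B_n:=\tilde{\mathcal I}_n\cap\Gamma^\sharp$ is not empty and $\|r^n\|\le\rho\|r^{n-1}\|$.*

Write $r=r^{n-1}$. By Lemma 2.1,
$$\|\Phi_{T_n}^*r\|\ge\sqrt{\lambda_K}\,(\|r\|-\|\xi\|)-\sqrt{\Lambda_K}\,\|\xi\|\ge\big(\sqrt{\lambda_K}-2\sqrt{\Lambda_K}/A\big)\|r\|.$$
The last factor in parentheses is positive, and its square is at least $\lambda_K-4\Lambda_K/A\ge\lambda_K-\varepsilon/2$. The indices of $T_n\setminus B_n$ contribute at most $k\tilde\alpha^2\|r\|^2$ to $\|\Phi_{T_n}^*r\|^2$. By (3.1), $\|\Phi_{B_n}^*r\|^2\ge\frac\varepsilon2\|r\|^2$, and so $B_n\neq\emptyset$. Since $r^n=Q_{\Gamma^n}r$,
$$\|r\|^2-\|r^n\|^2\ge\|P_{\operatorname{span}\Phi_{B_n}}r\|^2\ge\Lambda_K^{-1}\|\Phi_{B_n}^*r\|^2\ge\frac{\varepsilon^2}2\|r\|^2.$$

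*Step 2. If $p$ is regular, then $\Gamma^p$ contains at most $K-k$ false indices.*

Suppose not. For $n<p$ keep $B_n$ as above and let $F_n=\tilde{\mathcal I}_n\setminus\Gamma^\sharp$. Redefine $B_p=T_p$, and choose $F_p\subset\tilde{\mathcal I}_p\setminus\Gamma^\sharp$ so that $\sum_{n\le p}|F_n|=H-k$. This is a history of size at most $H$. For $n\le p$ its sets $\Gamma^{n-1}$ are those of the algorithm, and $T_n=B_n\cup\dots\cup B_p$.

Let $u_n=r^{n-1}/\|r^{n-1}\|$. Since $H>k/(1-\gamma)$, we have $H-k>\gamma H$. The selection rule therefore gives
$$\sum_{n\le p}\|\Phi_{F_n}^*u_n\|^2\ge(H-k)\tilde\alpha^2>(2+\varepsilon)\frac{H\log N}m.\tag{3.3}$$

To bound this sum from above, decompose
$$u_n=\sum_{d\ge0}u_{n,d}+\xi_n,\qquad u_{n,d}=\frac{Q_{\Gamma^{n-1}}\Phi x_{W_{n,d}}}{\|r^{n-1}\|}\in V_{n,d},\qquad\xi_n=\frac{Q_{\Gamma^{n-1}}\xi}{\|r^{n-1}\|}.$$
By Step 1 and the regularity of $p$, we have $\|\xi_n\|\le\rho^{p-n}/A$.

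Put $l=n+dD$. If $l>p$, then $u_{n,d}=0$. Otherwise $W_{n,d}\subset T_l$, and Lemma 2.1 and Step 1 give
$$\sqrt{\lambda_K}\,\|x_{T_l}\|\le\|v_l\|\le2\|r^{l-1}\|\le2\rho^{dD}\|r^{n-1}\|.$$
In both cases $\|u_{n,d}\|\le2\rho^{dD}/\varepsilon$. We use this for $d\ge1$. For $d=0$, the triangle inequality gives the better bound $\|u_{n,0}\|\le1+\omega+1/A$.

Since $|F_n|\le K$, we have $\|\Phi_{F_n}^*\|\le\varepsilon^{-1/2}$. Minkowski's inequality and (2.2) now yield
$$\Big(\sum_{n\le p}\|\Phi_{F_n}^*u_n\|^2\Big)^{1/2}\le\Big(1+2\omega+\frac1A\Big)\sqrt{\Big(2+\frac\varepsilon2\Big)\frac{H\log N}m}+\frac{\varepsilon^{-1/2}}{A\sqrt{1-\rho^2}}.$$
The last term equals $\sqrt2\,C_1^{-1}\varepsilon^{-3/2}\sqrt{k\log N/m}$, and $k\le H$. By (3.2), this contradicts (3.3).

*Step 3. Conclusion.*

Let $q$ be the number of regular iterations. By Step 1, $q\le k$. By Step 2, $\Gamma^q$ contains at most $K-k\le\gamma k/(1-\gamma)$ false indices. Since $q+1$ is not regular, we must have $\|r^q\|\le A\|\xi\|$. The vector $x-x^q$ is $K$-sparse, so
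$$\sqrt\varepsilon\,\|x-x^q\|\le\|\Phi(x-x^q)\|\le(A+1)\|\xi\|.$$
For $\xi=0$ this proves a).

With budget $K$ the algorithm still performs these $q$ iterations, and returns some $x^n$ with $n\ge q$ and $|\Gamma^n|\le K$. The vector $x^n-x^q$ is supported on $\Gamma^n$. Hence
$$\sqrt\varepsilon\,\|x^n-x^q\|\le\|r^q-r^n\|\le\|r^q\|\le A\|\xi\|,$$
which proves b). $\blacksquare$

**Corollary 3.2.** *Fix $\beta>1$ and $\eta>0$, and let $m\tilde\alpha^2=2\beta\log N$. Suppose that $\Phi$ is Bernoulli and $m\ge C_\beta k\log N$, with $C_\beta$ large enough, or that $\Phi$ is Gaussian and*
$$\sqrt m\ge(1+\eta)\sqrt{2\beta k}\left(\sqrt{\log N}+\sqrt{\frac{\log(N/k)}{\beta-1}}\right).\tag{3.4}$$
*Then, with high probability, RWOMP recovers every $k$-sparse vector and selects at most $(1+\eta)k/(\beta-1)$ false indices for each of them. Conclusion b) of Theorem 3.1 also holds, with a budget $K=O(k)$.*

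**Proof.** Apply Theorem 3.1 with a small $\varepsilon=\varepsilon(\beta,\eta)\le1/4$. As $\varepsilon\to0$,
$$\frac\gamma{1-\gamma}\to\frac1{\beta-1},\qquad\frac1{1-\gamma}\to\frac\beta{\beta-1}.$$
So it remains only to check (3.1).

In the Bernoulli case, $k\tilde\alpha^2\le1/4$ for large $C_\beta$, and $\delta_K\le1/2$ with high probability by [1].

In the Gaussian case use (2.1) with $w=m^{1/4}$. Since $k\le K=o(m)$, we have $\Delta\le\sqrt{2K\log(N/k)/m}+o(1)$. For small $\varepsilon$ and large $N$, (3.4) then gives $\tilde\alpha\sqrt k+\Delta\le1-\sqrt\varepsilon$. Thus $\lambda_K\ge(\tilde\alpha\sqrt k+\sqrt\varepsilon)^2$ and $\Lambda_K\le4$. $\blacksquare$

**Remark 3.3.** The threshold depends only on $m$, $N$ and $\beta$, so for exact data the algorithm need not know $k$. With $\beta=2$, condition (3.4) holds for some $\eta>0$ whenever $m\ge17k\log N$.

**Remark 3.4.** Section 4.3 of [9] asks for a rate of decay of the residual better than $1-c/k$, in a regime where false indices can occur. Theorem 3.1 gives a rate independent of $k$ for the matrices considered here. Rates independent of $k$ for the decoders of [4] were already known.

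## 4. Sharpness. The Gaussian Case.

In this section $\Phi$ is Gaussian and $t=\tilde\alpha\sqrt m$. We write $\mathbf 1_B$ for the indicator vector of $B$. The following properties hold almost surely.

- **(G1)** Any $m$ columns are linearly independent.
- **(G2)** No $r\in\mathbb R^m$ satisfies $|\langle\phi_j,r\rangle|=1$ for $m+1$ indices $j$.
- **(G3)** For all $\Gamma,B,j$, if $v=Q_\Gamma\Phi\mathbf 1_B\ne0$, then $|\langle\phi_j,v\rangle|\ne\tilde\alpha\|v\|$.

For (G2), once the signs are fixed, $m$ of the equations determine $r$, and the remaining column is independent of it. For (G3), replacing $\Phi$ by $s\Phi$ multiplies the two sides by $s^2$ and $s$. Equality thus holds at no more than one point of each ray of matrices.

### 4.1. Appending small coefficients

Let $\Gamma(x)$ be the final set selected by RWOMP on $y=\Phi x$. A *tie* is an equality in (1.1) with nonzero residual. Call $x$ *settled* if its run has no tie and $\operatorname{supp}x\subset\Gamma(x)$. The zero vector is settled, with $\Gamma(0)=\emptyset$.

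**Lemma 4.1.** *Let $x$ be settled and let $B$ be disjoint from $\Gamma(x)$. For small enough $s>0$, the run on $x'=x+s\mathbf 1_B$ first repeats the selections made for $x$. It then continues as the algorithm started from the set $\Gamma(x)$ with observation $\Phi\mathbf 1_B$. Either $x'$ is settled or it is not recovered.*

**Proof.** The selections for $x$ are decided by finitely many strict inequalities, which persist for small $s$. Once the selected set $\Gamma$ contains $\Gamma(x)$, the residual is $sQ_\Gamma\Phi\mathbf 1_B$, and rule (1.1) does not depend on the factor $s$. By (G3) there is no tie. So if $x'$ is not settled, an index of its support is never selected. $\blacksquare$

### 4.2. The number of false indices

**Theorem 4.2.** *Fix $\beta>1$ and $\theta,\eta\in(0,1)$, and let $t^2=2\beta\log N$. There is $C=C(\beta,\theta,\eta)$ such that the following holds when $C\le k\le N^\theta$ and $m\ge Ck\log N$. With high probability, some $k$-sparse vector makes RWOMP select at least $(1-\eta)k/(\beta-1)$ false indices.*

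**Proof.** Choose $\beta'>\beta$ close to $\beta$, and then a large integer $a$, so that $b=\lfloor(a-1)/(\beta'-1)\rfloor$ satisfies $b/a\ge(1-\eta/2)/(\beta-1)$. Then
$$i+j-\frac{\beta'ij}a\ge1\qquad(0\le i\le a,\ 1\le j\le b).\tag{4.1}$$
Indeed, the left side is affine in $i$. It equals $j$ at $i=0$, and $a-(\beta'-1)j\ge1$ at $i=a$.

Fix $\nu>0$ with $8b\nu<1-\theta$, and then a small $\delta>0$. Put
$$K=\Big\lceil\frac{\beta k}{\beta-1}\Big\rceil,\qquad\ell=\sqrt{\frac{2\beta'\log N}a}.$$
If $C$ is large, then with high probability $\delta_{K+2a}\le\delta$ and all $k$-sparse vectors are recovered, by (2.1) and Corollary 3.2.

*Claim.* With high probability, for every $\Gamma$ with $|\Gamma|\le K$ there are disjoint $B,F\subset\Gamma^c$ with $|B|=a$, $|F|=b$ and
$$\sqrt m\,\langle Q_\Gamma\phi_i,\phi_j\rangle\ge\ell\qquad(i\in B,\ j\in F).\tag{4.2}$$

We use Bollobás's device [2] of counting disjoint copies of a subgraph. Fix $\Gamma$, and disjoint sets $U_1,U_2\subset\Gamma^c$ of size $\lfloor N/3\rfloor$. Condition on the columns in $\Gamma\cup U_1$. We may assume that this submatrix has RIP constant at most $\delta$ at order $K+2a$, since otherwise $\delta_{K+2a}>\delta$. Join $i\in U_1$ to $j\in U_2$ when the inequality in (4.2) holds. Different vertices of $U_2$ have independent neighborhoods.

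For fixed $j\in U_2$ and any $h\le2a$ vertices of $U_1$, the variables in (4.2) form a centered Gaussian vector. By Lemma 2.1 its covariance has spectrum in $[1-\delta,1+\delta]$. The probability that $j$ is joined to all $h$ vertices is at most $\exp(-h\ell^2/(2+2\delta))$, by the tail bound for the sum of the coordinates. Integrating the density over $[\ell,\ell+1]^h$ shows that it is at least
$$(2\pi(1+\delta))^{-h/2}\exp\Big(-\frac{h(\ell+1)^2}{2-2\delta}\Big).$$
For small $\delta$ and large $N$, it therefore lies between $N^{-\beta'h/a-\nu}$ and $N^{-\beta'h/a+\nu}$.

Call $(B,F)$ a *copy* if $B\subset U_1$ and $F\subset U_2$ have sizes $a$ and $b$ and are completely joined. Let $X$ count the copies. Let $X'$ count the ordered pairs of copies, possibly equal, whose sets $F$ intersect. Put $\kappa=a+b-\beta'b$. Two copies sharing $i$ vertices of $U_1$ and $j$ vertices of $U_2$ have $2ab-ij$ edges. By (4.1), with positive constants independent of $N$,
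$$\mathbb EX\ge c_1N^{\kappa-b\nu},\qquad\mathbb EX'\le c_2\sum_{i=0}^a\sum_{j=1}^bN^{2\kappa-i-j+\beta'ij/a+2b\nu}\le c_3N^{2\kappa-1+2b\nu}.$$

Let $Y$ be the largest number of copies with pairwise disjoint sets $F$. By Turán's theorem, a graph with $X$ vertices and average degree $\bar d$ has an independent set of size at least $X/(\bar d+1)$. Applied to the intersection graph of the copies, this gives $X^2\le YX'$. By the Cauchy–Schwarz inequality,
$$\mathbb EY\ge\frac{(\mathbb EX)^2}{\mathbb EX'}\ge c_4N^{1-4b\nu}.$$
Changing one column of $U_2$ changes $Y$ by at most $1$. The bounded differences inequality [11] gives
$$\mathbb P\{Y=0\}\le\exp\big(-2(\mathbb EY)^2/N\big)\le\exp(-c_5N^{1-8b\nu}).$$
There are only $\exp(O(N^\theta\log N))$ sets $\Gamma$, and $1-8b\nu>\theta$. The claim follows.

For $B,F$ as in the claim, let $v=Q_\Gamma\Phi\mathbf 1_B$. Then $\|v\|^2\le(1+\delta)a$. If $\delta$ is small, every $j\in F$ satisfies
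$$\frac{\sqrt m\,\langle\phi_j,v\rangle}{\|v\|}\ge\sqrt{\frac{2\beta'\log N}{1+\delta}}>t.$$

Start from $x=0$ and apply Lemma 4.1 up to $\lfloor k/a\rfloor$ times, each time with the set $B$ given by the claim for $\Gamma=\Gamma(x)$. Every vector obtained is $k$-sparse, hence recovered, hence settled. Each step adds at least $b$ false indices. They remain false, because later sets $B$ avoid all selected indices.

If $|\Gamma(x)|>K$ at some point, there are already more than $k/(\beta-1)$ false indices. Otherwise we finish with at least $b\lfloor k/a\rfloor$ of them, which is at least $(1-\eta)k/(\beta-1)$ for $k\ge C$. $\blacksquare$

Thus, if $k\to\infty$, $k\le N^\theta$ and $m/(k\log N)\to\infty$, the largest number of false indices is $(1+o(1))k/(\beta-1)$ in probability. In a worst run they form a fraction $2\log N/t^2+o(1)$ of the selected set. By contrast, a signal fixed in advance has no false index with high probability when $\beta>2$, by the argument of [14] and [9, Theorem 5.2].

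### 4.3. Small thresholds

**Theorem 4.3.** *Fix $0<\beta<1$ and $0<\sigma<1-\beta$. Suppose that $t^2\le2\beta\log N$, $k\ge2$ and $m\le\min\{kN^\sigma,N/2\}$. With high probability, some $k$-sparse vector is not recovered by RWOMP.*

**Proof.** We construct vectors $z^{(l)}$ in rounds, starting with $z^{(0)}=0$, and write $G_l=\Gamma(z^{(l)})$. Round $l$ takes place if $z^{(l-1)}$ is settled and $|G_{l-1}|<m$. In it we apply Lemma 4.1 with $B=\{i_l\}$, where $i_l$ is the smallest index outside $G_{l-1}$. Let $L\le m$ be the number of rounds.

Some $(L+1)$-sparse vector is then not recovered. This is clear if $z^{(L)}$ is not settled. Otherwise $|G_L|\ge m$, so $Q_{G_L}=0$ by (G1), and there are two cases.

- If some index lies outside $G_L$, append it by Lemma 4.1. It is never selected.
- If $G_L$ contains all indices, the output for $z^{(L)}$ lies in the range of $\Phi^*$. By (G1) it is zero or has at least $N-m+1>L$ nonzero entries, so it differs from $z^{(L)}$.

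It remains to show that $L+1\le k$ with high probability. The first residual of round $l$ has direction
$$u_l=Q_{G_{l-1}}\phi_{i_l}/\|Q_{G_{l-1}}\phi_{i_l}\|.$$
Call the round *short* if $\|Q_{G_{l-1}}\phi_{i_l}\|\ge\tilde\alpha$. Then $i_l$ is selected at once and the round has a single iteration.

We use Gaussian conditioning, as is customary for these algorithms (compare [7, 8]). In a short round, reveal the column $\phi_{i_l}$, then the numbers $\langle\phi_j,u_l\rangle$ for the other unselected columns, and then the newly selected columns.

Suppose that all rounds before round $l$ were short. The vectors $u_1,\dots,u_{l-1}$ are orthonormal, and each was determined before the inner products with it were revealed. By induction, the components of the unselected columns orthogonal to these vectors retain their independent Gaussian laws. All of $u_1,\dots,u_{l-1}$ lie in $\operatorname{span}\Phi_{G_{l-1}}$. Hence, given the past, the vectors $Q_{G_{l-1}}\phi_j$ with $j\notin G_{l-1}$ are independent with law $N(0,Q_{G_{l-1}}/m)$.

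Fix $\sigma<\sigma'<1-\beta$. For $g$ standard normal, let $p_t=\mathbb P\{|g|\ge t\}\ge N^{-\beta-o(1)}$. For large $N$ we obtain two conditional estimates.

1. At least $N/2$ indices lie outside $G_{l-1}\cup\{i_l\}$. Each is selected in the first iteration of round $l$ independently with probability $p_t$. By Chernoff's bound, at least $Np_t/4\ge N^{\sigma'}$ are selected, except with probability $e^{-Np_t/16}\le N^{-2}$.
2. If $d_l:=m-|G_{l-1}|\ge9\log N$, the round is short, except with probability $\mathbb P\{\chi^2_{d_l}<t^2\}\le e^{t^2/2}2^{-d_l/2}\le N^{-2}$.

There are at most $m$ rounds, so with high probability none of these exceptions occurs. If $m\le N^{\sigma'}$, estimate 1 gives $L=1$, and we are done.

Otherwise, the rounds with $d_l\ge9\log N$ form an initial segment of short rounds, and there are at most $mN^{-\sigma'}+1$ of them. Since the positive integers $d_l$ decrease strictly, there are at most $9\log N$ other rounds. As $mN^{-\sigma}>N^{\sigma'-\sigma}$, for large $N$ we get
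$$L+1\le mN^{-\sigma'}+9\log N+2\le mN^{-\sigma}\le k.\qquad\blacksquare$$

### 4.4. Large thresholds

By [9, Remark 3.2], the first selection is never empty if $k\tilde\alpha^2\le1-\delta_k$. The next result is a converse.

**Theorem 4.4.** *Assume (G1) and (G2), and let $1\le k\le m$. There is a $k$-sparse $x$ with $\Phi x\neq0$ and*
$$\|\Phi^*\Phi x\|_\infty\le\sqrt{\Lambda_k/k}\;\|\Phi x\|.$$
*In particular, if $k\tilde\alpha^2>\Lambda_k$, rule (1.1) selects nothing for this signal.*

**Proof.** Consider the compact polytope $\mathcal P=\{r:\|\Phi^*r\|_\infty\le1\}$, and let $J(r)=\{j:|\langle\phi_j,r\rangle|=1\}$. The set of $r\in\mathcal P$ with $|J(r)|\ge k$ is compact and contains the vertices. Let $r$ be a point of least norm in it, and put $J=J(r)$. By (G1) and (G2), the columns indexed by $J$ are linearly independent.

We have $Q_Jr=0$, since otherwise $r-sQ_Jr$ would contradict minimality for small $s>0$. So we may write $r=\sum_{j\in J}c_j\epsilon_j\phi_j$, where $\epsilon_j=\langle\phi_j,r\rangle\in\{-1,1\}$. Since $\sum_jc_j=\|r\|^2>0$, some $c_i$ is positive.

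Suppose that $|J|>k$. Choose $w$ with $\langle\epsilon_i\phi_i,w\rangle=1$ and $\langle\phi_j,w\rangle=0$ for $j\in J\setminus\{i\}$. For small $s>0$, the point $r-sw$ lies in $\mathcal P$ and has at least $k$ active indices. Its norm is smaller than that of $r$, because $\langle r,w\rangle=c_i>0$. This is a contradiction.

Hence $|J|=k$, and $r=\Phi x$ with $x$ supported on $J$. Finally, $\|\Phi^*r\|_\infty=1$ and $k=\|\Phi_J^*r\|^2\le\Lambda_k\|r\|^2$. $\blacksquare$

**Corollary 4.5.** *Let $m\le N/2$, and suppose that*
$$\frac{\log k}{\log N}\to\theta\in(0,1],\qquad\frac m{k\log N}\to\mu\in[0,\infty].$$

*a) If $\mu>2\big(1+(1-\theta)^{1/3}\big)^3$, there is a fixed $\beta>1$ for which RWOMP with $t^2=2\beta\log N$ recovers all $k$-sparse vectors with high probability.*

*b) If $\mu<2\big(1-(1-\theta)^{1/2}\big)^2$, then for every deterministic choice of thresholds, with high probability some $k$-sparse vector is not recovered.*

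*For $\theta=1$ the transition is therefore at $m=2k\log N$.*

**Proof.** For a), apply Corollary 3.2 with $\beta=1+(1-\theta)^{1/3}$ if $\theta<1$, and with $\beta$ close to $1$ if $\theta=1$.

For b), choose $\beta<1$ with $\sqrt{2\beta}>\sqrt\mu+\sqrt{2(1-\theta)}$. For those $N$ with $t^2\le2\beta\log N$, apply Theorem 4.3. For those with $m<k$, the kernel of $\Phi$ contains a nonzero $k$-sparse vector. For the remaining $N$, (2.1) with $K=k$ and $w=\sqrt k$ gives, with high probability,
$$\sqrt{m\Lambda_k/k}\le\big(\sqrt\mu+\sqrt{2(1-\theta)}+o(1)\big)\sqrt{\log N}<t.$$
Theorem 4.4 then applies. $\blacksquare$

**Remark 4.6.** This separates the two selection rules of [9]. Let $k=\lfloor cN\rfloor$ with $c>0$ small, and let $m=\lfloor N/2\rfloor$. The stagewise weak rule with weakness parameter $1$ gives OMP, up to the treatment of ties, and OMP recovers all $k$-sparse vectors with high probability [15]. By Corollary 4.5, the relaxed rule does not, whatever its threshold.

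**Remark 4.7.** We have not determined the critical value of $\mu$ for $\theta<1$. Also, Lemma 2.3 uses the independence of the columns, so our results do not cover partial Fourier matrices.

## References

[1] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, pp. 253–263, 2008.

[2] B. Bollobás, "The chromatic number of random graphs," *Combinatorica*, vol. 8, pp. 49–55, 1988.

[3] E. Candès, T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, pp. 4203–4215, 2005.

[4] A. Cohen, W. Dahmen, R. DeVore, "Instance optimal decoding by thresholding in compressed sensing," IGPM Report 289, RWTH Aachen, 2008; also in *Harmonic Analysis and Partial Differential Equations*, Contemp. Math., AMS.

[5] M. Davenport, M. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inform. Theory*, vol. 56, pp. 4395–4401, 2010.

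[6] K. Davidson, S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, pp. 317–366, North-Holland, 2001.

[7] D. Donoho, Y. Tsaig, I. Drori, J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inform. Theory*, vol. 58, pp. 1094–1121, 2012.

[8] A. Fletcher, S. Rangan, "Orthogonal matching pursuit: a Brownian motion analysis," arXiv:1105.5853, 2011.

[9] E. Hernández, D. Vera, "Greedy type algorithms for RIP matrices. A study of two selection rules," arXiv:1305.6954, 2013.

[10] H. Le, A. Novikov, "Thresholding greedy pursuit for sparse recovery problems," arXiv:2103.11893, 2021.

[11] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.

[12] D. Needell, J. Tropp, "CoSaMP: iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, pp. 301–321, 2009.

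[13] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, pp. 197–215, 2008.

[14] J. Tropp, A. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inform. Theory*, vol. 53, pp. 4655–4666, 2007.

[15] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inform. Theory*, vol. 57, pp. 6215–6221, 2011.
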